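\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the error bound for\\[1mm]
statistically guided deep learning}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent
\textbf{Abstract}\\
Kohler and Krzy\.zak (2025) bounded the expected $L_2$ error of an
over-parametrized deep logistic network trained by gradient descent, with
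stepsize and number of steps selected from the data. We give a short,
self-contained proof of their theorem. It rests on one observation: each of
the parallel subnetworks extends to a bounded holomorphic function of its
weights and its input. Cauchy's estimates then supply both the smoothness
needed for gradient descent and the covering number needed for generalization.
As a by-product, the factor $n^\epsilon$ in the original bound becomes
$(\log n)^{d+3}$. We also derive their rate of convergence for smooth
regression functions, now for every fixed depth and width.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}

An error bound for a neural network trained by gradient descent has to deal
with optimization, generalization and approximation at once, and its proof is
usually long. The main theorem of Kohler and Krzy\.zak (2025) is such a bound.
Its proof depends on a sequence of lemmas from earlier articles. Our purpose is
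to show that the theorem can be proved from scratch in about three pages.

\subsection{Nonparametric regression}

Throughout, $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent random vectors
with a common distribution on $\R^d\times\R$, and $\EXP Y^2<\infty$. An
estimate $m_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$ is computed from
the sample $\D_n=\{(X_i,Y_i):i\le n\}$ and is judged by its $L_2$ error
\[
\|m_n-m\|_X^2=\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
Recall that every fixed square integrable function $f$ satisfies
\begin{equation}
\label{risk}
\EXP|f(X)-Y|^2-\EXP|m(X)-Y|^2=\|f-m\|_X^2 .
\end{equation}
Rates of convergence will refer to the usual H\"older classes.

\begin{definition}
Write $p>0$ as $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call
$m:\R^d\to\R$ $(p,C)$--smooth if all its partial derivatives of order $q$ exist
and are H\"older continuous with exponent $s$ and constant $C$.
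\end{definition}

\subsection{Main results}

The estimate is a linear combination of $K_n$ networks of depth $L$ and width
$r$, which we call blocks. Initially the coefficients of the combination are
zero, the input weights are uniform on $[-A_n,A_n]$, and all other weights are
uniform on $[-B_n,B_n]$. Theorem \ref{th1} states that
\[
\EXP\|m_n-m\|_X^2\le
2\cdot\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le 1/n}\|f_\bw-m\|_X^2\Big\}
+c\cdot\frac{(\log n)^{d+3}\cdot A_n^d\cdot B_n^{(L-1)d}}{n},
\]
which contains Theorem 1 of Kohler and Krzy\.zak (2025). The proof is simpler
than theirs in three respects.

\begin{enumerate}
\item The original proof takes three bounds on derivatives and one bound on
covering numbers from Kohler (2024, Lemmas 2, 3, 5 and 12). Here a single
induction over the layers, a few lines long, shows that a block is bounded by
one on a complex neighborhood of its weights and its input. All derivative
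bounds follow at once, and a cover is obtained by rounding Taylor coefficients.

\item The original proof linearizes the network at every iterate and controls
the linearization errors. Here no linearization is needed. Since the outer
weights start at zero, the infimum above changes only negligibly if the blocks
are kept at their initial values, and the empirical risk is convex in the outer
weights. The estimate itself still trains all weights.

\item The original proof splits the error into five terms. It treats them with
a truncation argument of Bauer and Kohler (2019) and with the uniform deviation
inequality in Theorem 11.4 of Gy\"orfi et al.\ (2002). Here one elementary
exponential moment bound and Jensen's inequality replace both.
\end{enumerate}

In Corollary \ref{co1} we also recover the rate of convergence for
$(p,C)$--smooth regression functions. We use Jackson's classical theorem on
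trigonometric polynomials in place of the approximation theorem for deep
networks in Kohler (2024).

\subsection{Discussion of related results}

We know of no proof of the theorem other than that of Kohler and Krzy\.zak
(2025), which follows Kohler (2024). The same approach has since been applied
to dependent data by Kohler, Krzy\.zak and Molinero R\"omer (2026a), and to
randomly pruned networks with a line search by Kohler, Krzy\.zak and Molinero
R\"omer (2026b). Both articles concern other estimates and build on the
linearization technique. The second one already achieves a logarithmic factor
in place of $n^\epsilon$ for its estimate.

The individual tools used below are known. Our contribution is the short route
through them. Convexity in the outer weights is exploited in Lemma 1 of Drews
and Kohler (2023), and our Lemma \ref{le4} adapts their argument to the
data-dependent stepsize. The induction which keeps the iterates near the
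starting point goes back to Braun et al.\ (2024). Holomorphy of networks as
functions of the input has been used, for other purposes, by Longo et al.\
(2021), Attali (2026) and Wang, Wang and Ziyin (2026). Covering a class of
analytic functions by rounding coefficients is a method of Kolmogorov and
Tikhomirov (1959), and Kohler (2024) also covers networks by piecewise
polynomials. Exponential bounds for the excess loss over a discrete class are
standard, see Barron (1991).

For the corollary we represent exponentials by translates of a sigmoid, an idea
found in Irie and Miyake (1988), Funahashi (1989) and Mhaskar and Micchelli
(1995). We then sample from this representation as in Rahimi and Recht (2008).
We make no attempt to keep the number of blocks small. For sharp approximation
rates of random shallow sigmoidal networks see Fu and Wang (2026).

\subsection{Notation}

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the
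maximum norm. For matrices, $\|\cdot\|$ is the operator norm. Truncation at
level $\beta$ is written $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Numbered
constants are positive and fixed. The letter $c$ stands for a positive constant
which may change from one occurrence to the next. Constants are nonrandom and
do not depend on $n$.

\subsection{Outline}

Section \ref{se2} recalls the estimate, Section \ref{se3} states the results,
and Section \ref{se4} proves them.

\section{Definition of the estimate}
\label{se2}

This section describes the estimate of Kohler and Krzy\.zak (2025) in a
notation which separates the outer weights from the others.

\subsection{Topology of the network}

Fix $L,r\in\N$ and let $\sigma(u)=1/(1+e^{-u})$. Starting from
$h^{(0)}=x\in\R^d$, a block computes
\[
h_i^{(l)}=\sigma\Big(\sum_{j\ge1}\vartheta_{i,j}^{(l-1)}\cdot h_j^{(l-1)}
+\vartheta_{i,0}^{(l-1)}\Big)\qquad(i=1,\dots,r,\ \ l=1,\dots,L)
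\]
and returns $g(\vartheta,x)=h_1^{(L)}$. Its weight vector $\vartheta$ has
\[
J=r(d+1)+(L-1)r(r+1)
\]
components. (Those belonging to the neurons $2,\dots,r$ of layer $L$ have no
effect.) The network is
\[
f_\bw(x)=f_{a,\theta}(x)=\sum_{k=1}^{K_n}a_k\cdot g(\theta_k,x),
\]
where $\bw=(a,\theta)$ consists of the outer weights $a\in\R^{K_n}$ and the
weights $\theta=(\theta_1,\dots,\theta_{K_n})$ of the blocks.

\subsection{Initialization of the weights}

Let $\Theta\subset\R^J$ be the box given by $|\vartheta_{i,j}^{(0)}|\le A_n$
and $|\vartheta_{i,j}^{(l)}|\le B_n$ for $l\ge1$. The starting vector is
$\bw^{(0)}=(0,\theta^{(0)})$, where
$\theta_1^{(0)},\dots,\theta_{K_n}^{(0)}$ are uniform on $\Theta$ and
independent of each other and of the data.

\subsection{Gradient descent}

The iterates $\bw^{(t)}=(a^{(t)},\theta^{(t)})$, $t=1,\dots,t_n$, are given by
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\cdot\nabla F_n(\bw^{(t)}),
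\qquad\text{where}\quad
F_n(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2 .
\]

\subsection{Choice of the stepsize and the number of steps}

Put $M_n=(\log n)^{c_1}\cdot K_n^3$. Both parameters are determined by one
number $\hat t_n$ through
\[
\lambda_n=1/\hat t_n\qquad\text{and}\qquad
t_n=\min\{\hat t_n,\lceil M_n\rceil\}.
\]
Beginning with a fixed $t_{min}\in\N$, the value of $\hat t_n$ is doubled until
either the three tests
\begin{align}
\frac{\lambda_n}{t_n}\sum_{t=0}^{t_n-1}\|\nabla F_n(\bw^{(t)})\|^2
&\le\frac{c_2}{n},\label{test1}\\
F_n(\bw^{(t_n)})&\le\frac1{t_n}\sum_{t=0}^{t_n-1}F_n(\bw^{(t)})
+\frac{c_2}{n},\label{test2}\\
\max_{t\le t_n}\|\bw^{(t)}-\bw^{(0)}\|^2&\le\frac{c_2\cdot\log n}{n}
\label{test3}
\end{align}
are all passed, or $\hat t_n\ge nM_n$. For large $n$ the search ends with
$\hat t_n\le2nM_n$, so that
\begin{equation}
\label{time}
\lambda_n\cdot t_n\ge\frac1{2n}.
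\end{equation}
The details of the search do not matter. We use only (\ref{time}) and the fact
that (\ref{test1})--(\ref{test3}) hold unless $\hat t_n\ge nM_n$.

\subsection{Definition of the estimate}

With $\beta_n=c_3\cdot\log n$, the estimate is
$m_n=T_{\beta_n}f_{\bw^{(t_n)}}$.

\section{Rate of convergence}
\label{se3}

\subsection{A general result}

\begin{theorem}
\label{th1}
Suppose that $supp(X)$ is bounded, that $m$ is bounded on $supp(X)$, and that
\begin{equation}
\label{subg}
\EXP\{e^{c_4\cdot Y^2}\}<\infty .
\end{equation}
Let $m_n$ be the estimate of Section \ref{se2}, where $K_n/n^\kappa\to0$ for
some $\kappa>0$ and
\[
A_n\ge1,\qquad 1\le B_n\le c_5\cdot\log n,\qquad c_1>2L .
\]
Then, for all $n\ge2$,
\[
\EXP\|m_n-m\|_X^2\le
2\cdot\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le1/n}\|f_\bw-m\|_X^2\Big\}
+c_6\cdot\frac{(\log n)^{d+3}\cdot A_n^d\cdot B_n^{(L-1)d}}{n}.
\]
\end{theorem}

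\noindent
\textbf{Remark 1.} For every $\epsilon>0$ we have
$(\log n)^{d+3}\le c\cdot n^\epsilon$, so Theorem 1 of Kohler and Krzy\.zak
(2025) follows. Their additional assumptions, which read $A_n\le n$ and
$c_3\cdot c_4\ge3$ in our notation, are not needed.

\medskip\noindent
\textbf{Remark 2.} Like Section \ref{se2}, the original proof treats
$\bw^{(0)}$ as independent of the data. The pseudo code in Kohler and Krzy\.zak
(2025), however, draws a new starting vector after each doubling, and then the
vector which is finally kept depends on the data. Theorem \ref{th1} holds for
this variant too, with $\bw^{(0)}$ on the right-hand side denoting either the
first vector drawn or the one which is kept. We show this in Subsection
\ref{restart}.

\subsection{Smooth regression functions}

\begin{corollary}
\label{co1}
Suppose that $supp(X)$ is bounded, that (\ref{subg}) holds, and that $m$ is
$(p,C)$--smooth. Let $L,r\in\N$ be arbitrary and $c_1>2L$. Assume
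$n^{10J+6}\le K_n\le n^\kappa$ for some $\kappa>0$ and all large $n$, and take
\[
A_n=c_7\cdot n^{\frac1{2p+d}}\cdot\log n,\qquad B_n=c_8\cdot\log n .
\]
Then the estimate of Section \ref{se2} satisfies, for all $n\ge2$,
\[
\EXP\|m_n-m\|_X^2\le c_9\cdot(\log n)^{(L+1)d+3}\cdot n^{-\frac{2p}{2p+d}} .
\]
\end{corollary}

\noindent
\textbf{Remark 3.} Apart from the logarithmic factor this is the minimax rate
of Stone (1982). The result contains Corollary 1 of Kohler and Krzy\.zak
(2025). To see this, put $u=2p+d$ and $\ell=\lceil\log_2(p+d)\rceil\ge1$. They
take $L=\lceil\log_2(q+d)\rceil+1\le2\ell$ and $r=2\lceil u^2\rceil$, and
require $K_n/n^{175\ell u^4}\to\infty$. If $L=1$, then $d=1$ and
$J=2r\le8u^2$. Otherwise $u>2$, so that $r(r+1)\le7u^4$ and
$J\le Lr(r+1)\le14\ell u^4$. In both cases $10J+6\le146\,\ell u^4$.

\section{Proofs}
\label{se4}

We drop the index $n$ from $K_n,A_n,B_n,M_n,\beta_n,\lambda_n$ and put
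$\Lambda=B^{L-1}$. The $L_2$ error is at most $(\beta+c)^2$, so finitely many
values of $n$ can be absorbed in the constants. We therefore assume throughout
that $n$ is large. In particular $\beta\ge1$, and $|m|\le\beta$ on $supp(X)$.
Let
\[
E_n=\Big\{\max_{i\le n}|Y_i|\le\beta\Big\}.
\]
By (\ref{subg}) and Markov's inequality,
\begin{equation}
\label{tail}
\PROB\{|Y|>\beta\}\le\PROB(E_n^c)\le c\cdot n\cdot e^{-c_4\beta^2}\le n^{-4}.
\end{equation}
Choose $R\ge1$ with $supp(X)\subseteq\X=[-R,R]^d$, and let
\[
\W=\{(a,\theta)\,:\,\|a\|\le1,\ \theta_1,\dots,\theta_K\in2\Theta\}.
\]
This set is convex and nonrandom. Since $A,B\ge1$, it contains the unit ball
around $\bw^{(0)}$.

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}

The layers of the network enter the proof of Theorem \ref{th1} only through the
following lemma.

\begin{lemma}
\label{le1}
Let $\tau=1/(5dR\cdot(4rB)^{L-1})$. For all $\vartheta\in2\Theta$ and $x\in\X$,
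the function $g$ is holomorphic and satisfies $|g|\le1$ on the polydisc
\[
\big\{(\zeta,z)\in\CC^J\times\CC^d\,:\,
\|\zeta-\vartheta\|_\infty<\tau,\ \|z-x\|_\infty<\tau/A\big\}.
\]
\end{lemma}

\noindent
\textbf{Proof.} On the strip $|\mathrm{Im}\,u|\le1$ the real part of $e^{-u}$
is positive. Hence $\sigma$ is holomorphic there, with $|\sigma(u)|\le1$ and
$|\sigma'(u)|=|\sigma(u)\sigma(-u)|\le1$.

Let $\Delta_l$ be the largest change, in modulus, of an argument of $\sigma$ in
layer $l$ when $(\vartheta,x)$ is replaced by $(\zeta,z)$. Applying
$u'v'-uv=(u'-u)v'+u(v'-v)$ to each product gives
\[
\Delta_1\le d\cdot\big(\tau(R+1)+2A\cdot\tau/A\big)+\tau\le5dR\cdot\tau .
\]
The original arguments are real. So if $\Delta_l\le1$, the new arguments in
layer $l$ lie in the strip, and in the same way
\[
\Delta_{l+1}\le(r+1)\cdot\tau+2rB\cdot\Delta_l .
\]
By induction, $\Delta_l\le5dR\cdot(4rB)^{l-1}\cdot\tau\le1$ for $l=1,\dots,L$.
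Thus $\sigma$ is evaluated only in the strip, which proves the lemma.
\hfill$\Box$

\medskip
Recall Cauchy's estimates: if a holomorphic function is bounded by $b$ on a
polydisc with radii $\rho_j$, then its Taylor coefficient of multi-index $\nu$
at the center is at most $b\cdot\prod_j\rho_j^{-\nu_j}$ in modulus. Since
$1/\tau=c\Lambda$, the partial derivatives of $g$ of order $j\in\{1,2\}$ in the
weights are bounded by $c\Lambda^j$ on $2\Theta\times\X$. For $\bw\in\W$ and
$x\in\X$ we thus have
\begin{equation}
\label{deriv}
|f_\bw(x)|\le\sqrt K,\qquad
\Big|\frac{\partial f_\bw(x)}{\partial w_i}\Big|\le c\Lambda,\qquad
\Big|\frac{\partial^2f_\bw(x)}{\partial w_i\,\partial w_j}\Big|\le c\Lambda^2 .
\end{equation}
Moreover, for $(a,\theta),(a,\theta')\in\W$ and $x\in\X$,
\begin{equation}
\label{lip}
|f_{a,\theta}(x)-f_{a,\theta'}(x)|
\le c\Lambda\sum_{k=1}^K|a_k|\cdot\|\theta_k-\theta_k'\|
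\le c\Lambda\cdot\|a\|\cdot\|\theta-\theta'\| .
\end{equation}
Applied to the input, the same estimates yield a cover.

\begin{lemma}
\label{le2}
There is a finite set $\GG$ of measurable functions $\X\to[-\beta,\beta]$ with
\[
\log(1+|\GG|)\le c\cdot(A\Lambda)^d\cdot(\log n)^{d+1}
\]
such that every $T_\beta f_\bw$, $\bw\in\W$, is within $1/n$ of some $f\in\GG$,
uniformly on $\X$.
\end{lemma}

\noindent
\textbf{Proof.} Put $\rho=\tau/A$ and divide $\X$ into
$\lceil2R/\rho\rceil^d\le c(A\Lambda)^d$ cubes of side length at most $\rho$.
By Lemma \ref{le1} and $\sum_k|a_k|\le\sqrt K$, on the cube with center $u$ we
have
\[
f_\bw(u+\rho y)=\sum_{\nu\in\N_0^d}b_\nu\cdot y^\nu,
\qquad\|y\|_\infty\le\frac12,
\]
with real coefficients $|b_\nu|\le\sqrt K$. Delete the terms with
$\max_j\nu_j\ge D$, and round the other coefficients to the nearest multiple of
$2^{-d}/n$. This changes the sum by at most $d\,2^{d-D}\sqrt K+1/(2n)$. As
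$K\le n^\kappa$, this is at most $1/n$ for a suitable integer
$D\le c\cdot\log n$. The resulting piecewise polynomial is specified by at most
$c(A\Lambda)^dD^d$ coefficients, each with at most $n^c$ possible values. Let
$\GG$ consist of all these functions, truncated at level $\beta$.
\hfill$\Box$

\medskip
The next lemma controls generalization. Put
$V_n=\frac1n\sum_{i=1}^n|m(X_i)-Y_i|^2$.

\begin{lemma}
\label{le3}
There is a random variable $S\ge0$ with
$\EXP S\le c\cdot(A\Lambda)^d(\log n)^{d+3}/n$ such that, on $E_n$,
\[
\|T_\beta f_\bw-m\|_X^2\le2\cdot(F_n(\bw)-V_n)+S
\qquad\text{for all }\bw\in\W .
\]
\end{lemma}

\noindent
\textbf{Proof.} For $f\in\GG$ let
\[
U_f=\big(|f(X)-Y|^2-|m(X)-Y|^2\big)\cdot1_{\{|Y|\le\beta\}},
\]
and let $U_{f,i}$ be the same expression evaluated at $(X_i,Y_i)$. Then
$|U_f|\le4\beta^2$, and factoring the difference of squares shows
$\EXP U_f^2\le16\beta^2\|f-m\|_X^2$. By (\ref{risk}), (\ref{tail}) and the
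Cauchy--Schwarz inequality,
\[
\EXP U_f\ge\|f-m\|_X^2-4\cdot\EXP\{Y^2\,1_{\{|Y|>\beta\}}\}
\ge\|f-m\|_X^2-\frac1n .
\]
Take $\eta=1/(32\beta^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\EXP e^{-\eta U_f}\le\exp\big(-\eta\,\EXP U_f+\eta^2\,\EXP U_f^2\big)
\le\exp\Big(-\eta\Big(\frac12\|f-m\|_X^2-\frac1n\Big)\Big).
\]
By independence, the random variable
\[
S_f=\frac12\|f-m\|_X^2-\frac1n-\frac1n\sum_{i=1}^nU_{f,i}
\]
therefore satisfies $\EXP e^{n\eta S_f}\le1$. For
$S_0=\max\{0,\max_{f\in\GG}S_f\}$, Jensen's inequality gives
\[
\EXP S_0\le\frac{\log\EXP e^{n\eta S_0}}{n\eta}
\le\frac{32\beta^2\cdot\log(1+|\GG|)}{n}.
\]
On $E_n$ all indicators equal one, so every $f\in\GG$ satisfies
\[
\|f-m\|_X^2\le2\Big(\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2-V_n\Big)+2S_0+\frac2n .
\]
Given $\bw\in\W$, choose $f$ by Lemma \ref{le2}. Replacing $f$ by
$T_\beta f_\bw$ changes each square by at most $4\beta/n$, and
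$|T_\beta f_\bw(X_i)-Y_i|\le|f_\bw(X_i)-Y_i|$ on $E_n$. Hence
$S=2S_0+14\beta/n$ has the required properties.
\hfill$\Box$

\medskip
The last lemma shows that gradient descent does almost as well as
\[
Q_n(\theta)=\min_{\|a\|\le1/n}F_n(a,\theta),
\]
evaluated at the initial blocks.

\begin{lemma}
\label{le4}
On $E_n$ we have $\bw^{(t_n)}\in\W$ and
$F_n(\bw^{(t_n)})\le Q_n(\theta^{(0)})+c\beta\Lambda/n$.
\end{lemma}

\noindent
\textbf{Proof.} Note that $Q_n(\theta^{(0)})\le F_n(\bw^{(0)})\le\beta^2$ on
$E_n$.

\smallskip
\textit{First step: (\ref{test1}) and (\ref{test2}) hold, and all iterates are
within $1/2$ of $\bw^{(0)}$.} This is clear if the three tests are passed.
Otherwise $\lambda\le1/(nM)$, and so $\lambda t_n\le2/n$. By (\ref{deriv}), the
partial derivatives of $F_n$ of order $j\in\{1,2\}$ are bounded by
$c\beta\sqrt K\Lambda^j$ on $\W$. There are $(J+1)K$ variables,
$\beta\Lambda\le c(\log n)^L$ and $c_1>2L$. Hence, uniformly on $\W$,
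\begin{equation}
\label{small}
\lambda\|\nabla F_n\|^2+\lambda\|\nabla^2F_n\|
\le\frac{c\cdot K^2\cdot(\log n)^{2L}}{nM}=o\Big(\frac1n\Big).
\end{equation}
In particular, a step which starts in $\W$ has length at most $1/2$. Let
$t<t_n$ and suppose that $\bw^{(0)},\dots,\bw^{(t)}$ are within $1/2$ of
$\bw^{(0)}$. Then the first $t+1$ steps stay in the convex set $\W$, so
Taylor's formula and (\ref{small}) give
\[
F_n(\bw^{(s+1)})\le F_n(\bw^{(s)})-\frac\lambda2\|\nabla F_n(\bw^{(s)})\|^2
\qquad(s=0,\dots,t).
\]
By the Cauchy--Schwarz inequality,
\[
\|\bw^{(t+1)}-\bw^{(0)}\|^2
\le t_n\lambda^2\sum_{s=0}^t\|\nabla F_n(\bw^{(s)})\|^2
\le2\lambda t_n\cdot F_n(\bw^{(0)})\le\frac{4\beta^2}n\le\frac14 .
\]
By induction, all iterates are within $1/2$ of $\bw^{(0)}$ and
$F_n(\bw^{(t)})$ is nonincreasing. The latter gives (\ref{test2}), and
(\ref{small}) gives (\ref{test1}).

\smallskip
\textit{Second step: the bound on the empirical risk.} Let $a^*$ attain the
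minimum in $Q_n(\theta^{(0)})$. By (\ref{lip}) and the triangle inequality,
\[
F_n(a^*,\theta^{(t)})\le\Big(\sqrt{Q_n(\theta^{(0)})}+\frac{c\Lambda}n\Big)^2
\le Q_n(\theta^{(0)})+\frac{c\beta\Lambda}n .
\]
Since $F_n$ is convex in $a$,
\begin{align*}
F_n(\bw^{(t)})-F_n(a^*,\theta^{(t)})
&\le\langle\nabla_aF_n(\bw^{(t)}),a^{(t)}-a^*\rangle\\
&=\frac{\|a^{(t)}-a^*\|^2-\|a^{(t+1)}-a^*\|^2}{2\lambda}
+\frac\lambda2\|\nabla_aF_n(\bw^{(t)})\|^2 .
\end{align*}
Average over $t=0,\dots,t_n-1$ and use $a^{(0)}=0$, (\ref{test1}) and
(\ref{test2}). This yields
\[
F_n(\bw^{(t_n)})\le Q_n(\theta^{(0)})+\frac{c\beta\Lambda}n
+\frac{\|a^*\|^2}{2\lambda t_n}+\frac{3c_2}{2n},
\]
and the third term is at most $1/n$ by (\ref{time}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

On $E_n$ we combine Lemmas \ref{le3} and \ref{le4}, and on $E_n^c$ we use
$\|m_n-m\|_X^2\le4\beta^2$. In both cases
\[
\|m_n-m\|_X^2\le2\big(Q_n(\theta^{(0)})-V_n\big)+S+\frac{c\beta\Lambda}n
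+(4\beta^2+2V_n)\cdot1_{E_n^c}.
\]
Since $\EXP V_n^2\le\EXP|m(X)-Y|^4<\infty$, the last term has expectation at
most $c/n$ by (\ref{tail}) and the Cauchy--Schwarz inequality. The last three
terms together thus have expectation at most
$c\cdot(A\Lambda)^d(\log n)^{d+3}/n$.

For the first term, put
\[
Q(\theta)=\min_{\|a\|\le1/n}\|f_{a,\theta}-m\|_X^2 .
\]
The expectation of a minimum is at most the minimum of the expectations. As
$\theta^{(0)}$ is independent of the data, conditioning on it and using
(\ref{risk}) gives
\begin{equation}
\label{indep}
\EXP\{Q_n(\theta^{(0)})-V_n\}\le\EXP\,Q(\theta^{(0)}).
\end{equation}
Finally, if $\bw=(a,\theta)$ is within $1/n$ of $\bw^{(0)}$, then
$\|a\|\le1/n$, and (\ref{lip}) shows
$\sqrt{Q(\theta^{(0)})}\le\|f_\bw-m\|_X+c\Lambda/n^2$. The infimum of
$\|f_\bw-m\|_X$ over these $\bw$ is at most $\|m\|_X$. Taking the infimum and
squaring, we obtain
\[
Q(\theta^{(0)})\le\inf_{\|\bw-\bw^{(0)}\|\le1/n}\|f_\bw-m\|_X^2+\frac cn .
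\]
This completes the proof.
\hfill$\Box$

\subsection{Proof of Remark 2}
\label{restart}

The search has at most $I\le c\cdot\log n$ rounds, with $I$ nonrandom. Let
$\theta^{[1]},\dots,\theta^{[I]}$ be independent initializations, independent
of the data, and let $\theta^{(0)}$ be selected among them. The independence of
$\theta^{(0)}$ and $\D_n$ was used only in (\ref{indep}), and (\ref{indep})
holds for $\theta^{[1]}$. It is therefore enough to prove, for $Z=\sqrt{Q_n}$
and for $Z=\sqrt Q$, that
\begin{equation}
\label{select}
\EXP\big|Z(\theta^{(0)})^2-Z(\theta^{[1]})^2\big|\le c\cdot\sqrt I/n .
\end{equation}

Fix the data. Let $\theta$ be an initialization, and let $\theta^k$ arise from
it by redrawing block $k$ independently. The Efron--Stein inequality
(Boucheron, Lugosi and Massart (2013), Theorem 3.1) states that
\[
\mathrm{Var}\,Z(\theta)\le
\EXP\sum_{k=1}^K\big(\max\{Z(\theta^k)-Z(\theta),0\}\big)^2 .
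\]
If $a$ attains the minimum in $Z(\theta)$, then $0\le g\le1$ and the triangle
inequality give $Z(\theta^k)\le Z(\theta)+|a_k|$. Since $\|a\|\le1/n$, the
variance is at most $n^{-2}$. Consequently
\[
\EXP|Z(\theta^{(0)})-Z(\theta^{[1]})|^2
\le\sum_{i=1}^I\EXP|Z(\theta^{[i]})-Z(\theta^{[1]})|^2\le\frac{2I}{n^2}.
\]
The choice $a=0$ shows that $Z(\theta^{(0)})$ and $Z(\theta^{[1]})$ have second
moments at most $\EXP Y^2$. Now (\ref{select}) follows from the Cauchy--Schwarz
inequality.
\hfill$\Box$

\subsection{An auxiliary result for the proof of Corollary \ref{co1}}

We use Jackson's theorem in the following form (Timan (1963), Section 5.3). If
$f:\R^d\to\R$ is $(p,C')$--smooth and has period $4R$ in each variable, then
for every $N\in\N$ there is a trigonometric polynomial $P$ with this period and
of degree at most $N$ in each variable such that $\sup|f-P|\le c\cdot N^{-p}$,
where $c$ does not depend on $N$.

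\begin{lemma}
\label{le5}
Under the assumptions of Corollary \ref{co1} there is, for large $n$, a signed
measure $\mu$ on $\frac12\Theta$ of total variation at most $n^2$ such that
\[
\sup_{x\in\X}\Big|m(x)-\int g(\vartheta,x)\,\mu(d\vartheta)\Big|
\le c\cdot n^{-\frac p{2p+d}} .
\]
\end{lemma}

\noindent
\textbf{Proof.} Let $\phi$ be the $L$-fold composition of $\sigma$. A block
computes $\phi(\langle v,x\rangle+s)$ if its first neuron has weights $v$ and
bias $s$, the weights joining the first neurons of consecutive layers are one,
and all other weights are zero. Since $0<\phi'(u)\le e^{-|u|}$, we can fix a
small $\gamma>0$ with
\[
\Gamma=\int_\R\phi'(u)\,e^{-\mathrm{i}\gamma u}\,du\ne0 .
\]

Let $N=\lceil n^{1/(2p+d)}\rceil$. Multiply $m$ by a smooth function which
equals one on $\X$ and has support in $(-2R,2R)^d$, extend the product
periodically, and apply Jackson's theorem. On $\X$ this gives
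\[
\Big|m(x)-\sum_{\nu\in\{-N,\dots,N\}^d}b_\nu\,
e^{\mathrm{i}\gamma\langle v_\nu,x\rangle}\Big|\le c\cdot N^{-p},
\qquad v_\nu=\frac{\pi\nu}{2R\gamma}.
\]
Here $|b_\nu|\le c$, because the $b_\nu$ are Fourier coefficients of a function
bounded by $c$. Choose $H=c\cdot N$ so large that $\|v_\nu\|_\infty\le H$ and
$|\langle v_\nu,x\rangle|\le H-N$ for all $\nu$ and all $x\in\X$. For
$|y|\le H-N$, the substitution $u=y+s$ shows
\[
\Big|\Gamma\cdot e^{\mathrm{i}\gamma y}
-\int_{-H}^H\phi'(y+s)\,e^{-\mathrm{i}\gamma s}\,ds\Big|\le2e^{-N}.
\]
Integration by parts turns the integral into
\[
\phi(y+H)\,e^{-\mathrm{i}\gamma H}-\phi(y-H)\,e^{\mathrm{i}\gamma H}
+\mathrm{i}\gamma\int_{-H}^H\phi(y+s)\,e^{-\mathrm{i}\gamma s}\,ds .
\]
For $y=\langle v_\nu,x\rangle$ this is the integral of $g(\cdot,x)$ against a
complex measure $\mu_\nu$ which does not depend on $x$ and has total variation
at most $2+2\gamma H$. For large $n$ we have $H\le A/2$ and $1\le B/2$, so
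$\mu_\nu$ is concentrated on $\frac12\Theta$. Let $\mu$ be the real part of
$\sum_\nu b_\nu\mu_\nu/\Gamma$. Its total variation is at most
$cN^{d+1}\le n^2$, because $(d+1)/(2p+d)<2$. The approximation error is at most
$cN^{-p}+cN^de^{-N}\le cN^{-p}$.
\hfill$\Box$

\subsection{Proof of Corollary \ref{co1}}

Convolve the measure of Lemma \ref{le5} with the uniform distribution on
$[-n^{-4},n^{-4}]^J$. The first derivatives of $g$ in the weights are bounded
by $c\Lambda$, so the integral of $g(\cdot,x)$ changes by at most
$c\Lambda n^{-2}\le1/n$. The new measure is concentrated on $\Theta$ and has a
Lebesgue density bounded in absolute value by $n^2(n^4/2)^J$. The volume of
$\Theta$ is at most $(2n)^J$. Hence the density $\psi$ of the new measure with
respect to the uniform distribution on $\Theta$ satisfies
$|\psi|\le n^{5J+2}$.

Put $a_k=\psi(\theta_k^{(0)})/K$ and $\bw^*=(a,\theta^{(0)})$. Then
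\[
\|\bw^*-\bw^{(0)}\|^2\le\frac{n^{10J+4}}K\le\frac1{n^2}.
\]
For each $x\in\X$, the value $f_{\bw^*}(x)$ is an average of $K$ independent
random variables. Its mean is the integral of $g(\cdot,x)$ against the new
measure, and its variance is at most $n^{10J+4}/K\le n^{-2}$. Therefore
\[
\EXP\Big\{\inf_{\|\bw-\bw^{(0)}\|\le1/n}\|f_\bw-m\|_X^2\Big\}
\le\EXP\|f_{\bw^*}-m\|_X^2\le c\cdot n^{-\frac{2p}{2p+d}} .
\]
Since $A^dB^{(L-1)d}/n=c\cdot(\log n)^{Ld}\cdot n^{-2p/(2p+d)}$, the assertion
follows from Theorem \ref{th1}.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{At26} Attali, J.-G. (2026). Analytic regularity and approximation
limits of coefficient-constrained shallow networks. arXiv:2601.04914.

\bibitem{Ba91} Barron, A. R. (1991). Complexity regularization with application
to artificial neural networks. In \textit{Nonparametric Functional Estimation
and Related Topics}, Kluwer, 561--576.

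\bibitem{BK19} Bauer, B., and Kohler, M. (2019). On deep learning as a remedy
for the curse of dimensionality in nonparametric regression. \textit{Annals of
Statistics} \textbf{47}, 2261--2285.

\bibitem{BLM13} Boucheron, S., Lugosi, G., and Massart, P. (2013).
\textit{Concentration Inequalities}. Oxford University Press.

\bibitem{BKLW24} Braun, A., Kohler, M., Langer, S., and Walk, H. (2024).
Convergence rates for shallow neural networks learned by gradient descent.
\textit{Bernoulli} \textbf{30}, 475--502.

\bibitem{DK23} Drews, S., and Kohler, M. (2023). Analysis of the expected $L_2$
error of an over-parametrized deep neural network estimate learned by gradient
descent without regularization. arXiv:2311.14609.

\bibitem{FW26} Fu, Z., and Wang, Y. (2026). Optimal Sobolev approximation by
deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

\bibitem{Fu89} Funahashi, K. (1989). On the approximate realization of
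continuous mappings by neural networks. \textit{Neural Networks} \textbf{2},
183--192.

\bibitem{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002).
\textit{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{IM88} Irie, B., and Miyake, S. (1988). Capabilities of three-layered
perceptrons. In \textit{IEEE International Conference on Neural Networks},
641--648.

\bibitem{Ko24} Kohler, M. (2024). On the rate of convergence of an
over-parametrized deep neural network regression estimate learned by gradient
descent. Preprint, arXiv:2504.03405.

\bibitem{KK25} Kohler, M., and Krzy\.zak, A. (2025). Statistically guided deep
learning. arXiv:2504.08489.

\bibitem{KKM26a} Kohler, M., Krzy\.zak, A., and Molinero R\"omer, V. (2026a).
Estimation of a regression function from dependent data by over-parametrized
deep neural networks learned by gradient descent. arXiv:2608.25718.

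\bibitem{KKM26b} Kohler, M., Krzy\.zak, A., and Molinero R\"omer, V. (2026b).
Learning of deep neural network regression estimates using gradient descent
with pruning. arXiv:2608.25743.

\bibitem{KT59} Kolmogorov, A. N., and Tikhomirov, V. M. (1959).
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\textit{Uspekhi Matematicheskikh Nauk} \textbf{14}(2), 3--86.

\bibitem{LMRS21} Longo, M., Mishra, S., Rusch, T. K., and Schwab, Ch. (2021).
Higher-order quasi-Monte Carlo training of deep neural networks. \textit{SIAM
Journal on Scientific Computing} \textbf{43}. arXiv:2009.02713.

\bibitem{MM95} Mhaskar, H. N., and Micchelli, C. A. (1995). Degree of
approximation by neural and translation networks with a single hidden layer.
\textit{Advances in Applied Mathematics} \textbf{16}, 151--183.

\bibitem{RR08} Rahimi, A., and Recht, B. (2008). Weighted sums of random
kitchen sinks: replacing minimization with randomization in learning. In
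\textit{Advances in Neural Information Processing Systems} \textbf{21}.

\bibitem{St82} Stone, C. J. (1982). Optimal global rates of convergence for
nonparametric regression. \textit{Annals of Statistics} \textbf{10},
1040--1053.

\bibitem{Ti63} Timan, A. F. (1963). \textit{Theory of Approximation of
Functions of a Real Variable}. Pergamon Press.

\bibitem{WWZ26} Wang, H.-Y., Wang, M., and Ziyin, L. (2026). Width-independent
compressibility of deep neural networks. arXiv:2608.21752.

\end{thebibliography}

\end{document}
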